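# Sharp Momentum Thresholds for the Pflug Convergence Diagnostic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pflug diagnostic stops stochastic gradient descent once the accumulated inner product of successive gradients is negative. Chee and Li extended it to momentum $\beta$. Their bound makes the stationary inner product negative only when the learning rate is large. We give upper and lower bounds whose leading constants are the best possible for smooth, strongly convex losses with condition number $\kappa$. At small learning rates the expected inner product is negative on every problem if $\beta<1/(1+\sqrt\kappa)$ and positive on every problem if $\beta>\sqrt\kappa/(1+\sqrt\kappa)$. Both signs occur in between. On more than 97% of the first range we prove negativity at every learning rate, with no stability assumption. Finally, for a fixed problem with nondegenerate noise and a vanishing learning rate, the sign changes exactly at $\beta=1/2$, even if the loss is not twice differentiable.

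## I. Introduction

We study the stochastic optimization problem
$$\theta_\star=\arg\min_{\theta\in\mathbb R^p}f(\theta),\qquad f(\theta)=\mathbb E[\ell(\theta,\xi)].$$
Given i.i.d. samples $\xi_n$, stochastic gradient descent with heavy ball momentum (SGDM) [11] iterates
$$\theta_n=\theta_{n-1}-\gamma g_n+\beta(\theta_{n-1}-\theta_{n-2}),\qquad g_n=\nabla\ell(\theta_{n-1},\xi_n),\tag{1}$$
with learning rate $\gamma>0$ and momentum $\beta\in[0,1)$. When $\gamma$ is constant, the iterates eventually stop improving and fluctuate around $\theta_\star$. The Pflug diagnostic looks for this stationary phase through
$$X_n=g_{n+1}^\top g_n,\qquad S_n=X_1+\dots+X_n .$$
It compares the sum with zero, so it relies on $X_n$ having a negative mean in stationarity.

The main theorem of Chee and Li [1, Theorem 2] states that, for $c$-strongly convex $f$ and large $n$,
$$\mathbb E[X_n]\le(1+\beta)\Big[M-\frac c2\gamma\sigma_0^2A_\beta\Big].\tag{2}$$
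Here $\gamma M$ bounds the expected excess loss and $\sigma_0^2$ is a lower bound on the second moment of the gradients. The factor $A_\beta\le(1+\beta)^{-2}$ comes from an assumption on the correlation of successive steps. They conclude that the diagnostic activates if $\gamma>2M/(c\sigma_0^2A_\beta)$. Their experiments show a positive mean at high momentum, so their algorithm lowers $\beta$ before testing.

Bound (2) gives no sign at small learning rates, and it does not say how far $\beta$ must be lowered. This paper answers both questions.

### A. Related work

The statistic is due to Pflug [2], and Chee and Toulis [3] developed it into a diagnostic for SGD. The most precise general result we know is that of Pesme, Dieuleveut and Flammarion [4, Proposition 9]. For $\beta=0$ they show that the stationary mean is $-\frac\gamma2\operatorname{tr}(\nabla^2f(\theta_\star)C)+O(\gamma^{3/2})$, where $C$ is the noise covariance at $\theta_\star$. They assume five derivatives of $f$ and six moments of the noise. They also show that the variance of the statistic can make the test stop too early. With momentum, we know of no bound for general losses that improves on (2).

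Other stopping rules use fluctuation-dissipation relations [5], [6], coupled runs [7], or certificates of accuracy [8]. For SGDM itself, Gitman et al. [9] analyze the stationary covariance on quadratics with additive noise, a case in which the mean of $X_n$ can be calculated directly. Lee, Zummo and Wu [10] construct the stationary process for general strongly convex losses.

Our proofs borrow three standard devices: the shifted iterate of heavy ball analysis [12], [10], exchangeable pairs [13], and the Fourier smoothing used for local limit theorems [14].

### B. Our contributions

Section II describes the diagnostic and its stationary mean. Section III gives our main result, a two-sided bound on that mean (Theorem 2). Both sides are attained to leading order (Theorem 3), which yields exact worst-case momentum thresholds (Corollary 4). The same section removes the positive term $M$ from (2) at all learning rates, for an almost optimal range of $\beta$ (Theorem 5). Section IV shows that the threshold for a fixed problem is $1/2$ (Theorem 8). This extends the leading term in [4] to all momenta, under much weaker regularity.

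## II. Convergence diagnostic

We write $|\cdot|$ for the Euclidean norm, $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$, and $v_n=\theta_n-\theta_{n-1}$.

**Assumption 1.** The function $f$ is $c$-strongly convex with $L$-Lipschitz gradient, and $\mathbb E[\nabla\ell(\theta,\xi)]=\nabla f(\theta)$. We put $\kappa=L/c$.

**Assumption 2.** For some $B\ge L$ and all $\theta,\theta'$, we have $\|\nabla\ell(\theta,\xi)-\nabla\ell(\theta',\xi)\|_2\le B|\theta-\theta'|$. The covariance $C$ of $\nabla\ell(\theta_\star,\xi)$ has trace $\sigma^2\in(0,\infty)$.

**Assumption 3.** For some $\sigma_0,B_0>0$ and all $\theta$, we have $\sigma_0\le\|\nabla\ell(\theta,\xi)\|_2\le B_0(1+|\theta|)$.

*Remarks.* Individual sample losses need not be convex. Assumptions 1 and 2 imply Assumption 3 with $\sigma_0=c\sigma/(c+B)$, because $\|\nabla\ell(\theta,\xi)\|_2\ge\max(cr,\sigma-Br)$ for $r=|\theta-\theta_\star|$.

**Proposition 1.** *Under Assumptions 1 and 2 there are $\gamma_0\in(0,1]$ and $K$, depending only on $(c,L,B,\beta)$, such that the following holds for $\gamma\le\gamma_0$. Recursion (1) has a stationary solution in which $\theta_n$ is a fixed function of $(\xi_n,\xi_{n-1},\dots)$ and $\|\theta_n-\theta_\star\|_2\le K\sqrt\gamma\,\sigma$. Let $I_\gamma$ be the mean of $X_n$ for this solution. From every deterministic initial state,*
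$$\mathbb E[X_n]\to I_\gamma,\qquad S_n/n\to I_\gamma\quad\text{almost surely.}$$

*Remarks.* The contraction behind this proposition is known [10, Theorem 3.1]. We include a short proof because we need its dependence on $\sigma$.

With burn-in $n_0$ and checking period $m$, the diagnostic *activates* at the first multiple $n>n_0$ of $m$ for which $S_n-S_{n_0}<0$. In Algorithm 1 of [1], our $\beta$ is the momentum in force after the reduction step.

If $S_n\to-\infty$ almost surely, activation is almost sure for all $n_0$ and $m$. If $S_n\to+\infty$ almost surely, the activation probability is at most $\mathbb P(\inf_{n\ge m}S_n<S_{n_0})$, which tends to zero as $m\to\infty$. In this second case we say that the diagnostic *fails*.

## III. The limits on momentum

### A. Bounding the test statistic

Define
$$\lambda^+_\beta=\frac{L\beta^2-c(1-\beta)^2}{2(1-\beta)},\qquad \lambda^-_\beta=\frac{c\beta^2-L(1-\beta)^2}{2(1-\beta)} .$$

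**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\gamma\le\gamma_0$. Then*
$$\lambda^-_\beta-K\sqrt\gamma\;\le\;\frac{I_\gamma}{\gamma\sigma^2}\;\le\;\lambda^+_\beta+K\sqrt\gamma,$$
*where $K$ depends only on $(c,L,B,\beta)$.*

**Theorem 3.** *Fix $0<c\le L\le B$ and $\beta\in[0,1)$. For every $\gamma\le\gamma_0$ and either choice of sign, some one-dimensional problem satisfying Assumptions 1 and 2 has*
$$\Big|\frac{I_\gamma}{\gamma\sigma^2}-\lambda^\pm_\beta\Big|\le K\sqrt\gamma,$$
*where $K$ depends only on $(c,L,B,\beta)$. Its noise is additive and takes three values, and every sample loss is $c$-strongly convex and $L$-smooth.*

*Remarks.* The constants do not depend on the dimension or on the shape of the noise distribution. In the problem attaining $\lambda^+_\beta$, a rare large gradient throws the iterate across a region of curvature $c$ and produces one large negative inner product. Momentum then carries the iterate into a region of curvature $L$. The slow return produces many small positive inner products, which can outweigh the negative one.

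### B. Low and high momentum

Put $\beta_{\rm lo}=1/(1+\sqrt\kappa)$ and $\beta_{\rm hi}=\sqrt\kappa/(1+\sqrt\kappa)$.

**Corollary 4.** *Consider all problems satisfying Assumptions 1 and 2 with given $c,L,B$. There is $\gamma_1=\gamma_1(c,L,B,\beta)>0$ such that, for every $\gamma\le\gamma_1$:*

1. *If $\beta<\beta_{\rm lo}$, then on every problem $I_\gamma<0$ and the diagnostic activates almost surely.*
2. *If $\beta>\beta_{\rm hi}$, then on every problem $I_\gamma>0$ and the diagnostic fails.*
3. *If $\beta_{\rm lo}<\beta<\beta_{\rm hi}$, then each of these two behaviors occurs on some problem.*

*Remarks.* The condition in [1] cannot hold at small learning rates. We check in Section VI that, in stationarity, $\gamma>2M/(c\sigma_0^2A_\beta)$ forces
$$\gamma>\frac{(1+\beta)\sqrt\kappa}{2L}.\tag{3}$$
For $\kappa\ge16$, such a learning rate exceeds $2(1+\beta)/L$, the stability limit of the heavy ball method on a quadratic with largest curvature $L$.

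### C. Arbitrary learning rates

The next result has explicit constants and does not require the iterates to remain bounded. Let
$$\delta=\frac{c\,[(1-\beta)^2-(\kappa+1-2\beta)\beta^2]}{2(1-\beta)}=\frac{c\,[(1-2\beta)(1-\beta^2)-(\kappa-1)\beta^2]}{2(1-\beta)} .$$
With $f_n=f(\theta_n)-f(\theta_\star)$, define
$$V_n=(1-\beta)f_n+\beta\nabla f(\theta_n)^\top v_n+\tfrac c2(1-\beta)|v_n|^2+c\beta\gamma f_{n-1}.$$

**Theorem 5.** *Let Assumptions 1 and 3 hold and suppose $\delta>0$. This is the case whenever $\beta\le1/(1+\sqrt{\kappa+1})$. For every $\gamma>0$, every deterministic $(\theta_{-1},\theta_0)$ and every $n\ge1$,*
$$\frac{\mathbb E[S_n]}n\le\frac{V_0}{\gamma n}-\frac{\gamma\delta\sigma_0^2}{(1+\beta)^2}.$$
*Under any invariant law with finite second moments, $\mathbb E[X_n]\le-\gamma\delta\sigma_0^2/(1+\beta)^2$.*

*If also Assumption 2 holds and $\sup_\theta\|\nabla\ell(\theta,\xi)-\nabla f(\theta)\|_2<\infty$, then $S_n\to-\infty$ almost surely.*

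*Remarks.* Compared with (2), the term $M$ and the assumption on successive steps are gone, while smoothness of $f$ is used. The bounded variance condition is also assumed in [1].

The range of $\beta$ is nearly optimal. We have $\delta>0$ exactly when $\beta<\beta_\kappa$, where $\beta_\kappa\in(0,1/2]$ is the zero of $\delta$. By Theorem 3, no result of this kind can extend past $\beta_{\rm lo}$, and
$$\beta_\kappa>0.97\,\beta_{\rm lo}\qquad\text{for all }\kappa\ge1 .$$
Indeed, at $\beta=\beta_\kappa$ we have $\beta/\beta_{\rm lo}=\beta+\sqrt{(1-\beta)^2-\beta^2(1-2\beta)}$. This exceeds $0.97$ because $2\beta^3-\beta^2-0.06\beta+0.0591>0$ on $[0,1/2]$. The ratio equals one at $\kappa=1$ and tends to one as $\kappa\to\infty$.

### D. A test statistic for every momentum

The restriction on $\beta$ disappears if the earlier gradient is replaced by the momentum buffer. Let $X_n'=-g_{n+1}^\top v_n/\gamma$ and $S_n'=X_1'+\dots+X_n'$. This inner product is familiar from adaptive restarts [15] and hypergradient descent [16].

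**Proposition 6.** *Let Assumptions 1 and 3 hold and let $\theta_{-1}=\theta_0$. For all $\gamma>0$ and $\beta\in[0,1)$,*
$$\frac{\mathbb E[S_n']}n\le\frac{f_0}{\gamma n}-\frac{\gamma c\sigma_0^2}{2(1+\beta)^2}.$$
*Under the two additional noise conditions of Theorem 5, $S_n'\to-\infty$ almost surely.*

## IV. Distribution of the iterates

The problems in Theorem 3 depend on $\gamma$, and their curvature jumps exactly where a noisy step lands. We now fix the problem and let $\gamma\to0$.

Assumption 1 still lets the curvature oscillate on arbitrarily small scales, and the noise may be supported on a lattice. We must therefore rule out a persistent alignment between the two. The next proposition does so by showing that the stationary law is nearly invariant under shifts as long as one step.

**Proposition 7.** *Let Assumptions 1 and 2 hold with $C$ positive definite. For the stationary solution, put $Y=(\theta_0+\frac\beta{1-\beta}v_0-\theta_\star)/\gamma$. For every $x\in\mathbb R^p$,*
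$$\sup_\varphi\big|\mathbb E[\varphi(Y+x)]-\mathbb E[\varphi(Y)]\big|\to0\qquad(\gamma\to0),$$
*where the supremum is over 1-Lipschitz functions bounded by one.*

**Theorem 8.** *Fix $\beta\in[0,1)$ and a problem satisfying Assumptions 1 and 2.*

1. *If $f$ is twice continuously differentiable near $\theta_\star$, then*
$$\lim_{\gamma\to0}\frac{I_\gamma}\gamma=\frac{2\beta-1}{2(1-\beta)}\operatorname{tr}\big(\nabla^2f(\theta_\star)C\big).$$
2. *If $C$ is positive definite, then, with no further condition on $f$, every limit point of $I_\gamma/\gamma$ as $\gamma\to0$ equals $\frac{2\beta-1}{2(1-\beta)}\operatorname{tr}(HC)$ for a symmetric $H$ with eigenvalues in $[c,L]$.*

*In either case, for all sufficiently small $\gamma$, the diagnostic activates almost surely if $\beta<1/2$ and fails if $\beta>1/2$.*

*Remarks.* This agrees with the ablation in [1], which tried $\beta\in\{0.2,0.4,0.6,0.8\}$ and found the diagnostic ineffective at $0.6$ and $0.8$. By Corollary 4, when $\beta_{\rm lo}<\beta<\beta_{\rm hi}$ the required smallness of $\gamma$ cannot be expressed through $(c,L,B,\beta)$ alone.

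## V. Conclusion

At small learning rates, the momentum threshold of the Pflug diagnostic is $1/(1+\sqrt\kappa)$ in the worst case and $1/2$ for a fixed problem. Almost all of the worst-case range remains valid at every learning rate.

Our results concern the sign of the statistic and eventual activation. They do not remove the risk of early activation identified in [4]. We leave open the boundary values of $\beta$, the narrow interval $[\beta_\kappa,\beta_{\rm lo})$ at large learning rates, and Theorem 8 when $C$ is singular and $f$ is not twice continuously differentiable near $\theta_\star$.

## VI. Proofs for Sections II and III

We normalize $\theta_\star=0$ and $f(0)=0$. Let $\mathcal F_n$ be the history up to time $n$, and put
$$G_n=\nabla f(\theta_n),\qquad b=\frac\beta{1-\beta},\qquad\eta=\frac\gamma{1-\beta},\qquad z_n=\theta_n+bv_n .$$
Recursion (1) becomes
$$v_n=\beta v_{n-1}-\gamma g_n,\qquad z_n=z_{n-1}-\eta g_n.\tag{4}$$
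In this section $K$, $\rho$ and the constants in $O(\cdot)$ depend only on $(c,L,B,\beta)$. The value of $K$ may change between lines.

Let $\Lambda=L-c$ and $q(\theta)=|\theta|^2/2$. Both $f-cq$ and $Lq-f$ are convex with $\Lambda$-Lipschitz gradient. Every such function $h$ satisfies [17, Theorem 2.1.5]
$$\nabla h(y)^\top(y-x)\ge h(y)-h(x)+\frac{|\nabla h(y)-\nabla h(x)|^2}{2\Lambda}.\tag{5}$$
If $\Lambda=0$, then $\nabla h$ is constant and terms divided by $\Lambda$ are read as zero.

**Proof of Proposition 1.** For vectors $\theta,v,g$, put $z=\theta+bv$ and
$$N=|z|^2+|v|^2,\qquad N^+=|z-\eta g|^2+|\beta v-\gamma g|^2 .$$
We have $|\beta v-\gamma g|^2\le\beta|v|^2+\gamma^2|g|^2/(1-\beta)$ and $2\eta b|g||v|\le\frac{1-\beta}2|v|^2+K\gamma^2|g|^2$. Hence
$$N^+\le N-2\eta\,g^\top\theta-\tfrac{1-\beta}2|v|^2+K\gamma^2|g|^2 .$$

Apply this to the difference of two runs that share their samples. Conditionally on the past, $\mathbb E[g^\top\theta]\ge c|\theta|^2$ and $\mathbb E|g|^2\le B^2|\theta|^2$. For a single run the first inequality is unchanged, and $\mathbb E|g|^2\le2B^2|\theta|^2+2\sigma^2$. Since $N\le2|\theta|^2+(2b^2+1)|v|^2$, there is $\rho>0$ such that, for small $\gamma$,
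$$\mathbb E[N_{n+1}\mid\mathcal F_n]\le\begin{cases}(1-\rho\gamma)N_n&\text{for a difference of runs,}\\(1-\rho\gamma)N_n+K\gamma^2\sigma^2&\text{for a single run.}\end{cases}\tag{6}$$

Extend the samples to all integer times, and start a run from $\theta=v=0$ at time $-m$. The second bound gives $\mathbb E[N_n]\le K\gamma\sigma^2$. The first shows that the state at time $n$ is Cauchy in $L^2$ as $m\to\infty$. By Assumption 2 the limit solves (1). It is a fixed function of $(\xi_n,\xi_{n-1},\dots)$, so it is stationary and ergodic. Birkhoff's theorem gives $S_n/n\to I_\gamma$ for this solution.

Couple any other run to it. By (6) and Cauchy–Schwarz, the expected absolute difference of their values of $X_n$ decays geometrically. These differences are therefore almost surely summable, and both limits transfer. $\square$

For the stationary solution, define
$$e_n=-\nabla\ell(0,\xi_n),\qquad w_n=\sum_{j\ge0}\beta^je_{n-j},\qquad s=\frac{\sigma^2}{1-\beta^2}.$$
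The $e_n$ are i.i.d. and centered, so $\mathbb E|w_n|^2=s$ and $\mathbb E[w_n^\top w_{n-1}]=\beta s$. Assumption 2, Proposition 1 and $v_n=-\gamma\sum_{j\ge0}\beta^jg_{n-j}$ give
$$\|g_n+e_n\|_2\le K\sqrt\gamma\,\sigma,\qquad\|v_n-\gamma w_n\|_2\le K\gamma^{3/2}\sigma,\qquad\|v_n\|_2\le K\gamma\sigma.\tag{7}$$
For $h$ with Lipschitz gradient, put $J(h)=\mathbb E[\nabla h(\theta_n)^\top g_n]$, where the process is always the one driven by $\ell$. Then $J$ is linear and $J(f)=I_\gamma$.

**Lemma 9.** *For every convex $h$ with $\Lambda$-Lipschitz gradient,*
$$J(h)\le\gamma\sigma^2\Big[\frac{\Lambda\beta^2}{2(1-\beta)}+K\sqrt\gamma\Big].$$
*Moreover, $J(q)=\gamma\sigma^2\big[\frac{2\beta-1}{2(1-\beta)}+O(\sqrt\gamma)\big]$.*

*Proof.* Put $u_n=\nabla h(\theta_n)-\nabla h(\theta_{n-1})$. For any $h$ with Lipschitz gradient, (4) and stationarity give
$$\gamma J(h)=-(1-\beta)\,\mathbb E[\nabla h(\theta_n)^\top v_n]+\beta\,\mathbb E[u_n^\top v_{n-1}].\tag{8}$$
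For $h=q$ we have $u_n=v_n$, and stationarity gives $\mathbb E[\theta_n^\top v_n]=\frac12\mathbb E|v_n|^2$. By (7),
$$\gamma J(q)=\gamma^2s\Big(\beta^2-\frac{1-\beta}2\Big)+O(\gamma^{5/2}\sigma^2).$$
This is the second claim, since $2\beta^2+\beta-1=(2\beta-1)(1+\beta)$.

Now let $h$ be as in the statement. By (5), stationarity and Young's inequality,
$$\mathbb E[\nabla h(\theta_n)^\top v_n]\ge\frac{\mathbb E|u_n|^2}{2\Lambda}\ge\beta\,\mathbb E[u_n^\top v_{n-1}]-\frac{\Lambda\beta^2}2\mathbb E|v_{n-1}|^2 .$$
Substituting in (8),
$$\gamma J(h)\le\beta^2\,\mathbb E[u_n^\top v_{n-1}]+\frac{(1-\beta)\Lambda\beta^2}2\mathbb E|v_{n-1}|^2.\tag{9}$$

Cauchy–Schwarz bounds $\mathbb E[u_n^\top v_{n-1}]$ by $\Lambda\mathbb E|v_n|^2$. We gain a further factor $\beta$ by exchanging adjacent samples.

Fix $j\ge1$ and let $d=e_{n-j}-e_{n-j+1}$. Stationarity gives $\mathbb E[u_n^\top e_{n-j}]=\mathbb E[\nabla h(\theta_n)^\top d]$. Let $\theta_n'$ be the stationary iterate computed with $\xi_{n-j}$ and $\xi_{n-j+1}$ exchanged. Then $(\theta_n',-d)$ has the same law as $(\theta_n,d)$, so
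$$\mathbb E[u_n^\top e_{n-j}]=\tfrac12\mathbb E\big[(\nabla h(\theta_n)-\nabla h(\theta_n'))^\top d\big]\le\tfrac\Lambda2\|\theta_n-\theta_n'\|_2\,\|d\|_2 .\tag{10}$$
With $\psi_i=1+\beta+\dots+\beta^i$, recursion (4) gives
$$\theta_n=\theta_{n-j-1}+\beta\psi_jv_{n-j-1}-\gamma\sum_{i=0}^j\psi_ig_{n-i}.$$
The exchange leaves the first two terms unchanged, and (7) holds for both sample sequences. Since $\psi_j-\psi_{j-1}=\beta^j$,
$$\|\theta_n-\theta_n'-\gamma\beta^jd\|_2\le K(j+1)\gamma^{3/2}\sigma .$$
As $\|d\|_2^2=2\sigma^2$, inequality (10) yields
$$\mathbb E[u_n^\top e_{n-j}]\le\Lambda\gamma\sigma^2\big(\beta^j+K(j+1)\sqrt\gamma\big).$$
Multiply by $\beta^{j-1}$ and sum over $j\ge1$. Using (7) and $|u_n|\le\Lambda|v_n|$, we obtain
$$\mathbb E[u_n^\top v_{n-1}]\le\Lambda\beta\gamma^2s+K\gamma^{5/2}\sigma^2 .$$
Now (9) gives $\gamma J(h)\le\frac12\Lambda\beta^2(1+\beta)\gamma^2s+K\gamma^{5/2}\sigma^2$, which is the first claim. $\square$

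**Proof of Theorem 2.** By linearity,
$$I_\gamma=cJ(q)+J(f-cq)=LJ(q)-J(Lq-f).$$
Apply Lemma 9 to each expression, and note that
$$c(2\beta-1)+\Lambda\beta^2=L\beta^2-c(1-\beta)^2,\qquad L(2\beta-1)-\Lambda\beta^2=c\beta^2-L(1-\beta)^2.\qquad\square$$

**Proof of Theorem 3.** Take $(c_1,c_2)=(c,L)$ for $\lambda_\beta^+$ and $(c_1,c_2)=(L,c)$ for $\lambda_\beta^-$. Define
$$f(\theta)=\frac{c_1}2\theta^2+\frac{c_2-c_1}2(|\theta|-1)_+^2,\qquad\ell(\theta,\xi)=f(\theta)-\frac{\xi\theta}\gamma,$$
where $\xi=\pm1$ with probability $r/2$ each and $\xi=0$ otherwise. Assumptions 1 and 2 hold with $\sigma^2=r/\gamma^2$. Let $(x_k)$ be the noiseless heavy ball trajectory with $x_{-1}=0$ and $x_0=1$.

*Step 1: the limit $r\to0$ at fixed $\gamma$.* For the stationary solution let $T=\min\{k\ge0:\xi_{-k}\ne0\}$. Then
$$\frac{I_\gamma}{\gamma\sigma^2}=\gamma\sum_{k\ge0}(1-r)^k\,\mathbb E[f'(\theta_0)g_0\mid T=k].$$
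The state at time $-k-1$ is independent of $\xi_{-k},\dots,\xi_0$, and its second moment is at most $Kr/\gamma\to0$. Since $f'$ is odd and Lipschitz, conditionally on $T=k$ we have
$$(\theta_{-1},\theta_0)-\xi_{-k}(x_{k-1},x_k)\to0\quad\text{in }L^2 .$$
The conditional expectation therefore tends to $-c_1/\gamma$ for $k=0$, and to $f'(x_k)f'(x_{k-1})$ for $k\ge1$.

Inequality (6) also holds for noiseless steps, with $\sigma=0$. For $r\le\gamma$ it bounds the terms with $k\ge1$ by $K(1-\rho\gamma)^k$. Dominated convergence gives
$$\lim_{r\to0}\frac{I_\gamma}{\gamma\sigma^2}=-c_1+\gamma\sum_{k\ge1}f'(x_k)f'(x_{k-1}).\tag{11}$$

*Step 2: evaluating the sum.* Let $g_k,v_k,z_k$ now refer to the noiseless trajectory. Then $v_0=1$ and $z_0=1/(1-\beta)$. By (6), $z_k\to0$ and $\sum g_k^2\le K/\gamma$. By (4), $\sum v_k^2\le K+K\gamma^2\sum g_k^2\le K$.

Since $z_{k-1}-z_k=\eta g_k$ and $z_k-x_k=bv_k$, smoothness gives
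$$\big|f(z_{k-1})-f(z_k)-\eta f'(x_k)g_k\big|\le L\big(b|v_k|+\eta|g_k|\big)\eta|g_k| .$$
By Cauchy–Schwarz, the right side sums to at most $K\sqrt\gamma$. Up to this error, (11) equals
$$-c_1+(1-\beta)f\Big(\frac1{1-\beta}\Big)=\frac{c_2\beta^2-c_1(1-\beta)^2}{2(1-\beta)}=\lambda_\beta^\pm .$$
Choosing $r$ small enough completes the proof. $\square$

**Proof of Corollary 4.** The sign of $\lambda_\beta^+$ is that of $\beta-\beta_{\rm lo}$, and the sign of $\lambda_\beta^-$ is that of $\beta-\beta_{\rm hi}$. In all three cases both numbers are nonzero. Choose $\gamma_1\le\gamma_0$ with $K\sqrt{\gamma_1}<\min|\lambda_\beta^\pm|$, and apply Theorems 2 and 3 and Proposition 1. $\square$

**Proof of (3).** In stationarity, $\mathbb E[\theta_n^\top v_n]=-\mathbb E[\theta_n^\top v_{n+1}]=\frac12\mathbb E|v_n|^2$. With (4) this gives Yaida's relation [5],
$$\gamma\,\mathbb E[\theta_n^\top G_n]=\tfrac{1+\beta}2\,\mathbb E|v_n|^2 .$$
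Next, $\theta_n^\top G_n\le\sqrt{2f_n/c}\,\sqrt{2Lf_n}=2\sqrt\kappa f_n$. By (4), $\mathbb E|v_n|^2\ge\gamma^2\sigma_0^2/(1+\beta)^2\ge\gamma^2\sigma_0^2A_\beta$. Thus $\mathbb E[f_n]\le\gamma M$ implies $M\ge(1+\beta)\sigma_0^2A_\beta/(4\sqrt\kappa)$, and (3) follows. $\square$

**Proof of Theorem 5.** By Assumption 3 and induction, all iterates and gradients are square integrable. Put
$$a_n=G_n^\top v_n,\qquad\varepsilon_n=g_n-G_{n-1},\qquad u_n=G_n-G_{n-1}-cv_n .$$
By (4),
$$\gamma X_n=-(1-\beta)a_n-\beta(a_n-a_{n-1})+c\beta\,v_n^\top v_{n-1}+\beta\,u_n^\top v_{n-1}-\varepsilon_{n+1}^\top(v_n-\beta v_{n-1}).$$
We bound three of these terms:
$$\begin{aligned}
a_n&\ge f_n-f_{n-1}+\frac c2|v_n|^2+\frac{|u_n|^2}{2\Lambda},\\
\beta\,u_n^\top v_{n-1}&\le\frac{(1-\beta)|u_n|^2}{2\Lambda}+\frac{\Lambda\beta^2}{2(1-\beta)}|v_{n-1}|^2,\\
v_n^\top v_{n-1}&\le\beta|v_{n-1}|^2-\gamma(f_{n-1}-f_{n-2})-\gamma\,\varepsilon_n^\top v_{n-1}.
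\end{aligned}$$
The first line follows from (5) for $f-cq$, and the second is Young's inequality. The third uses (4) and $a_{n-1}\ge f_{n-1}-f_{n-2}$.

Since $\delta=\frac c2(1-\beta)-c\beta^2-\frac{\Lambda\beta^2}{2(1-\beta)}$, substitution gives
$$\gamma X_n\le V_{n-1}-V_n-\delta|v_{n-1}|^2-\varepsilon_{n+1}^\top(v_n-\beta v_{n-1})-c\beta\gamma\,\varepsilon_n^\top v_{n-1}.\tag{12}$$
From $|G_n|^2\le2Lf_n$ we get $\beta|a_n|\le(1-\beta)f_n+\frac{L\beta^2}{2(1-\beta)}|v_n|^2$. Also, $\delta>0$ forces $\beta<1/2$. Hence
$$V_n\ge\frac{c[(1-\beta)^2-\kappa\beta^2]}{2(1-\beta)}|v_n|^2\ge\delta|v_n|^2 .$$
Let $Q_n=\sum_{k=0}^n|v_k|^2$. Summing (12),
$$\gamma S_n\le V_0-\delta Q_n-\sum_{k=1}^n\varepsilon_{k+1}^\top(v_k-\beta v_{k-1})-c\beta\gamma\sum_{k=1}^n\varepsilon_k^\top v_{k-1}.\tag{13}$$
Both sums are centered martingales. By (4) and Minkowski's inequality,
$$\gamma^2\sum_{k=1}^n|g_k|^2\le(1+\beta)^2Q_n.\tag{14}$$
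Taking expectations proves the first claim. For an invariant law with finite second moments, integrate over the initial state and let $n\to\infty$.

For the almost sure claim, we first show that $Q_n\to\infty$. Since $\sigma>0$, there is $t>0$ with $\mathbb P(|\nabla\ell(0,\xi)|\ge2t)\ge2t$. By Assumption 2 and Chebyshev's inequality, $\mathbb P(|\nabla\ell(\theta,\xi)|\ge t)\ge t$ on some ball $|\theta|\le r_0$. Outside this ball, $\mathbb E|\nabla\ell(\theta,\xi)|\ge c|\theta|$ and the Paley–Zygmund inequality give
$$\mathbb P\big(|\nabla\ell(\theta,\xi)|\ge cr_0/2\big)\ge\frac{c^2r_0^2}{4(\sigma+Br_0)^2}.$$
By the conditional Borel–Cantelli lemma, almost surely $|g_k|\ge\min(t,cr_0/2)$ infinitely often. So $Q_n\to\infty$ by (14).

With bounded noise variance, each martingale in (13) is square integrable, and its predictable quadratic variation is at most a constant times $Q_n$. Almost surely, such a martingale converges if its quadratic variation stays bounded, and is of smaller order than that variation otherwise [18, §§12.13–12.14]. Both are therefore $o(Q_n)$, and (13) gives $S_n\to-\infty$. $\square$

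**Proof of Proposition 6.** By strong convexity,
$$\gamma X_n'=-a_n-\varepsilon_{n+1}^\top v_n\le f_{n-1}-f_n-\tfrac c2|v_n|^2-\varepsilon_{n+1}^\top v_n .$$
As $v_0=0$, summing gives $\gamma S_n'\le f_0-\frac c2Q_n-\sum_{k=1}^n\varepsilon_{k+1}^\top v_k$. The argument from (14) onward places no restriction on $\beta$, and it proves both claims. $\square$

## VII. Proofs for Section IV

We work with the stationary solution of a fixed problem, and constants may now depend on that problem. Put
$$Y_n=\frac{z_n}\gamma,\qquad T_n=\frac1{1-\beta}\sum_{i=1}^ne_i,\qquad\mu=-\frac{G_0}{1-\beta}.$$
The random walk $(T_n)$ is independent of $\mathcal F_0$. The drift $\mu$ is $\mathcal F_0$-measurable, and $\|\mu\|_2\le K\sqrt\gamma$.

**Lemma 10.** *For $1\le n\le1/\gamma$,*
$$Y_n=Y_0+T_n+n\mu+R_n,\qquad\|R_n\|_2\le K\big(\gamma n^{3/2}+\sqrt{\gamma n}\big).$$

*Proof.* By (4),
$$-(1-\beta)R_n=\sum_{i=1}^n(G_{i-1}-G_0)+\sum_{i=1}^n(g_i+e_i-G_{i-1}).$$
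For $1\le i\le1/\gamma$, (4) and (7) give $\|\theta_i-\theta_0\|_2\le K\gamma(\sqrt i+i\sqrt\gamma+1)\le K\gamma\sqrt i$. This bounds the first sum by $K\gamma n^{3/2}$. The terms of the second sum are martingale differences, each of $L^2$ norm at most $K\sqrt\gamma$. $\square$

**Lemma 11.** *If $C$ is positive definite and $k\in\mathbb R^p$ is nonzero, then $\gamma^{-0.55}|k^\top\mu|\to\infty$ in probability.*

*Proof.* Take $n=\lceil\gamma^{-0.95}\rceil$. Lemma 10 and (7) give
$$\theta_n=z_0+\gamma n\mu+\gamma\sqrt n\,\big(T_n/\sqrt n+o_{\mathbb P}(1)\big).$$
Define the $\mathcal F_0$-measurable function
$$\Phi(t)=\frac{k^\top\nabla f(z_0+\gamma n\mu+\gamma\sqrt n\,t)}{\gamma\sqrt n}.$$
It is $L|k|$-Lipschitz, and it increases at rate at least $c|k|$ in the direction $k/|k|$.

Let $Z\sim\mathcal N(0,C/(1-\beta)^2)$ be independent of $\mathcal F_0$. Given the component of $Z$ orthogonal to $k$, the remaining component has a uniformly bounded density. So $\mathbb P(|\Phi(Z)|\le2\epsilon)\le K_k\epsilon$ for all $\epsilon>0$, uniformly in $\gamma$.

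The convergence $T_n/\sqrt n\Rightarrow Z$ is uniform over test functions with a fixed bound and a fixed Lipschitz constant. Apply it, given $\mathcal F_0$, to $\min\{1,(2-|\Phi|/\epsilon)_+\}$. Since $\gamma^{0.55}/(\gamma\sqrt n)\to0$, for each fixed $R$ we get
$$\mathbb P\big(|k^\top G_n|\le R\gamma^{0.55}\big)\le\mathbb P\big(|\Phi(T_n/\sqrt n)|\le\epsilon\big)+o(1)\le K_k\epsilon+o(1).$$
Finally, $G_n$ has the same law as $G_0$, and $\epsilon$ is arbitrary. $\square$

**Proof of Proposition 7.** Let $n_1=\lceil\gamma^{-0.6}\rceil$ and $n_2=\lceil\gamma^{-0.55}\rceil$. By Lemma 10, $\|R_n\|_2\to0$ uniformly over $n\le n_1+n_2$.

*Step 1: averaging and smoothing.* Define the random probability measure
$$\nu=\frac1{n_2}\sum_{j=0}^{n_2-1}\operatorname{Law}\big(T_{n_1+j}+j\mu\mid\mathcal F_0\big).$$
Fix $\epsilon>0$. Choose a Schwartz probability density $\omega$ with compactly supported Fourier transform and $\int|y|\,\omega(y)\,dy\le\epsilon$. Such a density is obtained by normalizing and rescaling the squared modulus of the Fourier transform of a smooth bump function. Put
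$$\Delta(y)=(\omega*\nu)(y-x)-(\omega*\nu)(y).$$

By stationarity we may replace $Y=Y_0$ by $Y_{n_1+j}$ and average over $j$. Dropping $R_{n_1+j}$ changes each expectation by $o(1)$. Adding an independent variable with density $\omega$ changes each by at most $\epsilon$. Hence, uniformly in $\varphi$,
$$\big|\mathbb E[\varphi(Y+x)]-\mathbb E[\varphi(Y)]\big|\le2\epsilon+\mathbb E\int|\Delta|+o(1).$$

The expected second moment of $\omega*\nu$ is $O(n_1+n_2^2\gamma)=O(n_1)$. Use Chebyshev's inequality outside the ball of radius $R\sqrt{n_1}$ and Cauchy–Schwarz inside it. For small $\gamma$ this gives
$$\mathbb E\int|\Delta|\le\frac K{R^2}+KR^{p/2}\Big(n_1^{p/2}\,\mathbb E\int\Delta^2\Big)^{1/2}.$$
Since $R$ and $\epsilon$ are arbitrary, it suffices to show that $n_1^{p/2}\,\mathbb E\int\Delta^2\to0$.

*Step 2: localizing the frequencies.* Let $\chi$ be the characteristic function of $T_1$, and let $A(\zeta)=n_2^{-1}\sum_{j<n_2}\zeta^j$. For $|\zeta|\le1$,
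$$|A(\zeta)|\le\min\Big\{1,\frac2{n_2|1-\zeta|}\Big\}.\tag{15}$$
By Plancherel's theorem,
$$\int\Delta^2\le K\int_{\operatorname{supp}\hat\omega}|e^{ik^\top x}-1|^2\,|\chi(k)|^{2n_1}\,\big|A\big(\chi(k)e^{ik^\top\mu}\big)\big|^2\,dk.\tag{16}$$

The vector $T_1$ is centered with finite, positive definite covariance. So $|\chi(y)-1|\le K|y|^2$, and for some $a>0$ we have $|\chi(y)|\le e^{-a|y|^2}$ whenever $|y|\le a$.

Let $\Gamma=\{k:|\chi(k)|=1\}$. For $k\in\Gamma$ we have $e^{ik^\top T_1}=\chi(k)$ almost surely, so $\chi(k+y)=\chi(k)\chi(y)$. Distinct points of $\Gamma$ are therefore more than $a$ apart. Only finitely many of the open balls of radius $a$ around them meet $\operatorname{supp}\hat\omega$. On the rest of that compact set $|\chi|$ is bounded away from one, and the contribution to (16) is exponentially small in $n_1$.

*Step 3: the remaining balls.* Parametrize the ball around $k\in\Gamma$ by $k+t/\sqrt{n_1}$. Its contribution to $n_1^{p/2}\,\mathbb E\int\Delta^2$ is at most
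$$K\int_{\mathbb R^p}e^{-2a|t|^2}\,\big|e^{i(k+t/\sqrt{n_1})^\top x}-1\big|^2\,\mathbb E|A(\zeta_t)|^2\,dt,$$
where $\zeta_t=\chi(k)\,\chi(t/\sqrt{n_1})\,e^{i(k+t/\sqrt{n_1})^\top\mu}$. The integrand is at most $4e^{-2a|t|^2}$, so it is enough to show that it tends to zero for each $t$.

For $k=0$ the middle factor tends to zero. For $k\ne0$,
$$n_2\big|\zeta_t-\chi(k)e^{ik^\top\mu}\big|\le K|t|^2\frac{n_2}{n_1}+|t|\frac{n_2|\mu|}{\sqrt{n_1}}\to0\quad\text{in probability.}$$
Moreover, $n_2|1-\chi(k)e^{ik^\top\mu}|\to\infty$ in probability. If $\chi(k)\ne1$, this follows from $\mu\to0$. If $\chi(k)=1$, it follows from $\mu\to0$ and Lemma 11. By (15), $\mathbb E|A(\zeta_t)|^2\to0$. $\square$

**Proof of Theorem 8.** For differentiable $h$ let $D_h(x,y)=h(x)-h(y)-\nabla h(y)^\top(x-y)$. By stationarity, $\mathbb E[G_m^\top(\theta_m-\theta_{m-j})]=\mathbb E[D_f(\theta_{m-j},\theta_m)]$. Since $\gamma g_m=-(1+\beta)(\theta_m-\theta_{m-1})+\beta(\theta_m-\theta_{m-2})$, we have for every $m$
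$$\gamma I_\gamma=-(1+\beta)\,\mathbb E[D_f(\theta_{m-1},\theta_m)]+\beta\,\mathbb E[D_f(\theta_{m-2},\theta_m)].\tag{17}$$

*Step 1: the averaged loss becomes quadratic.* Define
$$F_\gamma(x)=\gamma^{-2}\,\mathbb E[D_f(z_0+\gamma x,z_0)].$$
This function is $c$-strongly convex and $L$-smooth, with $F_\gamma(0)=0$ and $\nabla F_\gamma(0)=0$. By the Arzelà–Ascoli theorem, every sequence $\gamma\to0$ has a subsequence along which $F_\gamma$ and $\nabla F_\gamma$ converge locally uniformly to some $F$ and $\nabla F$. We claim that $\nabla F$ is linear.

In case 1, $z_0\to0$ in probability, and bounded convergence gives
$$\nabla F_\gamma(x)=\gamma^{-1}\mathbb E[\nabla f(z_0+\gamma x)-\nabla f(z_0)]\to\nabla^2f(0)\,x .$$

In case 2, fix $y$ and let $\varphi(t)=\gamma^{-1}[\nabla f(\gamma t+\gamma y)-\nabla f(\gamma t)]$. For every $\gamma$, this map is bounded by $L|y|$ and is $2L$-Lipschitz. Proposition 7, applied to each coordinate, gives
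$$\nabla F_\gamma(x+y)-\nabla F_\gamma(x)-\nabla F_\gamma(y)=\mathbb E[\varphi(Y+x)]-\mathbb E[\varphi(Y)]\to0 .$$
So $\nabla F$ is additive and continuous, hence linear.

In both cases $F(x)=\frac12x^\top Hx$ for a symmetric $H$ with eigenvalues in $[c,L]$.

*Step 2: separating the recent noise.* Fix $m\ge3$ and put $P_n=\sum_{i=1}^n\psi_{n-i}e_i$, with $\psi_i=1+\dots+\beta^i$ as before. By (4),
$$\theta_n=z_0-\gamma\sum_{i=1}^n\psi_{n-i}g_i-b\beta^nv_0 .$$
For fixed $n$, (7) therefore gives
$$\limsup_{\gamma\to0}\gamma^{-1}\|\theta_n-z_0-\gamma P_n\|_2\le K\beta^n .\tag{18}$$
We also have
$$|D_f(x,y)-D_f(x',y')|\le L\max\big(|x-y|,|x'-y'|\big)\big(|x-x'|+|y-y'|\big).\tag{19}$$
For twice continuously differentiable $f$, this holds because both partial gradients of $D_f$ have norm at most $L|x-y|$. The general case follows by mollification.

For $j=1,2$, the quantities $\gamma^{-1}\|\theta_m-\theta_{m-j}\|_2$ and $\|P_m-P_{m-j}\|_2$ are bounded uniformly in $m$ and $\gamma$. The $P_n$ are independent of $z_0$. Thus (18), (19) and Cauchy–Schwarz give
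$$\limsup_{\gamma\to0}\Big|\gamma^{-2}\,\mathbb E[D_f(\theta_{m-j},\theta_m)]-\mathbb E[D_{F_\gamma}(P_{m-j},P_m)]\Big|\le K\beta^{m-2},\tag{20}$$
with $K$ independent of $m$.

*Step 3: passing to the limit.* We have $0\le D_{F_\gamma}(x,y)\le\frac L2|x-y|^2$. Along the subsequence, dominated convergence gives
$$\mathbb E[D_{F_\gamma}(P_{m-j},P_m)]\to\tfrac12\mathbb E\big[(P_m-P_{m-j})^\top H(P_m-P_{m-j})\big].$$
Since $P_m-P_{m-1}=\sum_{i=1}^m\beta^{m-i}e_i$, as $m\to\infty$ the right side tends to
$$\frac{\operatorname{tr}(HC)}{2(1-\beta^2)}\quad(j=1),\qquad\frac{(1+\beta)\operatorname{tr}(HC)}{1-\beta^2}\quad(j=2).$$
Combine this with (17) and (20), letting first $\gamma\to0$ along the subsequence and then $m\to\infty$. We obtain
$$\frac{I_\gamma}\gamma\to\frac{(1+\beta)(\beta-\frac12)}{1-\beta^2}\operatorname{tr}(HC)=\frac{2\beta-1}{2(1-\beta)}\operatorname{tr}(HC).$$
Every sequence $\gamma\to0$ has such a subsequence, which proves parts 1 and 2.

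Finally, $\operatorname{tr}(HC)\ge c\sigma^2>0$. So for $\beta\ne1/2$ and all small $\gamma$, the sign of $I_\gamma$ is that of $2\beta-1$. Proposition 1 then gives the statement about the diagnostic. $\square$
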